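\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{coro}[theorem]{\bf Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\bZ{\mathbb Z}
\def\cE{{\cal E}}
\def\cF{{\cal F}}
\def\cH{{\cal H}}
\def\cL{{\cal L}}
\def\cM{{\cal M}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\cW{{\cal W}}
\def\Re{\,{\rm Re}\,}
\def\Im{\,{\rm Im}\,}
\def\ran{{\rm ran}\,}
\def\diag{{\rm diag}}

\begin{document}

\title{\bf Refinement of Operator-valued Reproducing Kernels:\\ General Measures and Bounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reproducing kernel is a {\it refinement} of another if its reproducing kernel Hilbert space contains that of the other isometrically. Xu, Zhang and Zhang characterized refinement for kernels given by integrals against operator-valued measures, assuming bounded variation, the Radon-Nikodym property, a separable output space, and denseness of the features. We remove the first three assumptions and replace the fourth by a sharp one. We then determine what happens when denseness fails, for matrix-valued translation invariant kernels on bounded domains of $\bR^d$. If the larger spectral measure is radially decreasing in a weak sense, refinement holds exactly when the pointwise criterion holds and the quotient of the spectral densities, restricted to an explicit subspace of the output space, is an entire function of zero exponential type. The answer is thus the same for every domain. The proof rests on a version of Levinson's gap theorem for matrix weights. Scalar-valued kernels on an interval are treated with no assumption on the measures. Examples include Gaussian, Mat\'ern and curl-free kernels.
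\end{abstract}

\noindent{\bf Keywords}: vector-valued reproducing kernel Hilbert spaces, refinement, operator-valued measures, translation invariant kernels, gap theorems, entire functions of zero exponential type.

\section{Introduction}

Kernel methods for multi-task learning search for a vector-valued function in the reproducing kernel Hilbert space (RKHS) of an operator-valued kernel \cite{CDTU,MP,Pedrick}. When that space proves too small or too large, one would like to change it without changing the norms of the functions that are retained. This is the purpose of refinement kernels, which were studied by Xu and Zhang \cite{XZ} in the scalar-valued case and by Xu, Zhang and Zhang \cite{XZZ} in the operator-valued case. The central result of the latter paper, Theorem 4.5, concerns
$$
K(x,y)=\int_\Omega\phi(x,t)\overline{\phi(y,t)}d\mu(t),\qquad G(x,y)=\int_\Omega\phi(x,t)\overline{\phi(y,t)}d\nu(t).
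$$
It reduces refinement to a pointwise relation between the densities of the operator-valued measures $\mu,\nu$. The output space is assumed separable, the measures must have bounded variation and Bochner integrable densities, and the functions $\phi(x,\cdot)$ must span a dense subspace of $L^2(\Omega,d\gamma)$ for every finite measure $\gamma$. The assumptions on the measures exclude some norm-continuous translation invariant kernels. The denseness assumption is the more serious one, since it fails for the exponentials $\phi(x,t)=e^{ix\cdot t}$ whenever the input space is bounded.

Several later works are related to the problem. Zhang and Zhao \cite{ZZ} characterized inclusion, without equality of norms, for scalar-valued translation invariant kernels on the whole of $\bR^d$. Guella \cite{Guella} studied universality of operator-valued integral kernels whose measure has a Radon-Nikodym decomposition. Jorgensen and Tian \cite{JT} described domination of operator-valued kernels by a Radon-Nikodym operator, in the tradition of Arveson \cite{Arveson}. Orthogonal decompositions were obtained for uncoupled separable kernels in \cite{WSH}, and for divergence-free and curl-free kernels on $\bR^d$ in \cite{SDL}. Closest in spirit to our study is that of Bal, Martin and Naderi \cite{BMN} on Cauchy transforms of scalar-valued measures on the circle. Their features need not be dense, and they showed that mutually singular measures may then have intersecting RKHS. We are not aware of an earlier characterization of refinement, in terms of spectral measures, for translation invariant kernels on bounded domains.

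The present paper has two aims. The first is to prove the pointwise characterization for arbitrary positive operator-valued measures, and to identify the condition that must be added when the features are not dense (Theorem \ref{general}). This part uses standard tools. The second and principal aim is to make the added condition explicit for matrix-valued translation invariant kernels on bounded domains (Theorem \ref{main}). The class of measures $\nu$ that we treat contains all radially nonincreasing matrix densities, all densities with a polynomial lower bound, and their finite sums. A logarithmic integral selects a subspace $\Lambda_0$ of the output space, and the condition is that the quotient of the two densities be entire of zero exponential type on $\Lambda_0$. It follows, for instance, that a Gaussian kernel refines its band-limited truncations on every domain, while a Mat\'ern kernel does so on none.

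The main difficulty is that the eigenvectors of a matrix weight may rotate, so the problem does not split into scalar ones. We overcome it by a form of the gap theorem of Levinson and Beurling \cite{Koosis,Levinson} that is uniform over the directions in the output space. For modern scalar-valued gap theorems, see \cite{MitP,Poltoratski}. The link between locality and entire functions of zero exponential type is classical. It appears, for example, in the work of Levinson and McKean \cite{LM} on stationary Gaussian processes.

Section 2 collects preliminaries. General integral representations are treated in Section 3, and bounded domains in Section 4. Section 5 presents examples, two of which show that the hypotheses of the main theorem cannot be omitted. Section 6 concludes and states what remains open.

\section{Kernel Refinement}

Let $X$ be a set and $\Lambda$ a complex Hilbert space, not necessarily separable, with inner product $(\cdot,\cdot)$. Denote by $\cL(\Lambda)$ the bounded operators on $\Lambda$ and by $\cL_+(\Lambda)$ the positive ones. A {\it kernel} on $X$ is a function $K:X\times X\to\cL(\Lambda)$ for which all finite sums $\sum_{j,k}(K(x_j,x_k)\xi_j,\xi_k)$ are nonnegative. Its RKHS $\cH_K$ is the Hilbert space of functions from $X$ to $\Lambda$ in which $(f(x),\xi)=(f,K(x,\cdot)\xi)_{\cH_K}$. We write $\cH_K\preceq\cH_G$, and call $G$ a refinement of $K$, if $\cH_K\subseteq\cH_G$ with equality of norms.

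We shall use the following standard facts \cite{Aronszajn,Pedrick}; see also Section 3 of \cite{XZZ}.
\begin{description}
\item[(F1)] A function $f$ belongs to $\cH_K$ if and only if the supremum of
$$
2\Re\sum_j(f(x_j),\xi_j)-\sum_{j,k}(K(x_j,x_k)\xi_j,\xi_k)
$$
over all finite families $(x_j,\xi_j)$ is finite. The supremum is then $\|f\|_{\cH_K}^2$.
\item[(F2)] For kernels $K,L$ one has $\cH_{K+L}=\cH_K+\cH_L$. Moreover, $\cH_K\preceq\cH_G$ if and only if $G-K$ is a kernel and $\cH_K\cap\cH_{G-K}=\{0\}$. In that case $\cH_G$ is the orthogonal sum of $\cH_K$ and $\cH_{G-K}$.
\item[(F3)] If $K(x,y)=\Phi(y)^*\Phi(x)$ with bounded operators $\Phi(x):\Lambda\to\cW$, then $u\mapsto\Phi(\cdot)^*u$ maps $\cW$ onto $\cH_K$ and is isometric on the orthogonal complement of its null space.
\item[(F4)] If a dense subspace of $\cH_K$ lies in $\cH_G$ with equality of norms, then $\cH_K\preceq\cH_G$.
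\end{description}
The last fact holds because convergence in either space implies pointwise convergence.

For $A\in\cL_+(\Lambda)$ and $\zeta\in\Lambda$, set
\begin{equation}\label{bracket}
[\zeta]_A^2:=\sup_{\eta\in\Lambda}\{2\Re(\zeta,\eta)-(A\eta,\eta)\}\in[0,+\infty].
\end{equation}
Thus $[\zeta]_A$ is the least $c$ such that $|(\zeta,\eta)|\le c(A\eta,\eta)^{1/2}$ for all $\eta$. We have $[A\eta]_A^2=(A\eta,\eta)$, and $[\zeta]_A^2=(A^{-1}\zeta,\zeta)$ when $A$ is invertible. For nonnegative sesquilinear forms $a,b$ on a vector space $D$, we write $a\preceq b$ if
\begin{equation}\label{formorder}
\sup_{\eta\in D}\{2\Re a(\xi,\eta)-b(\eta,\eta)\}=a(\xi,\xi)\mbox{ for all }\xi\in D.
\end{equation}
For $A,B\in\cL_+(\Lambda)$, the relation $A\preceq B$ then means that $[A\xi]_B^2=(A\xi,\xi)$ for all $\xi$. By (F1) and (F4), this is refinement on a singleton, and it may be tested on any dense subspace. For numbers it means that $A=0$ or $A=B$.

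In \cite{XZZ} the same symbol requires for each $\xi$ some $\eta$ with $A\xi=B\eta$ and $(A\xi,\xi)=(B\eta,\eta)$. That is our relation together with $\ran A\subseteq\ran B$. The two agree when $B$ has closed range, and in particular in finite dimensions. In general the range inclusion has to be dropped. Indeed, on $\ell^2$ let $B:=\diag(j^{-2})$, $v:=(j^{-2})_{j\ge1}$ and $A\xi:=6\pi^{-2}(\xi,v)v$. Since $[v]_B^2=\pi^2/6$, the kernel $B$ refines $A$ on a singleton, although $v\notin\ran B$. Theorem 4.5 of \cite{XZZ} should therefore be read with (\ref{formorder}) when $\Lambda$ is infinite-dimensional.

\section{Integral Representations}

Let $\cF$ be a $\sigma$-algebra on a set $\Omega$. By a {\it positive measure} we mean a map $\mu:\cF\to\cL_+(\Lambda)$ such that $\mu_\xi:=(\mu(\cdot)\xi,\xi)$ is countably additive for every $\xi\in\Lambda$. Neither bounded variation nor countable additivity in norm is required, and integrals are understood weakly. We write $\mu\le\nu$ if $\nu-\mu$ is a positive measure.

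\subsection{A Hilbert space of vector-valued measures}

The function $(E,F)\mapsto\mu(E\cap F)$ is a kernel on the set $\cF$, as one sees by splitting finitely many sets into disjoint pieces. Denote its RKHS by $\cM_\mu$ and the norm there by $\|\cdot\|_\mu$. This is a space of Hellinger integrable measures, of the kind used in prediction theory \cite{Salehi}. For $m:\cF\to\Lambda$ we put $m_\xi:=(m(\cdot),\xi)$. For a bounded measurable $h:\Omega\to\bC$, the set functions $E\mapsto(\int_Ehd\mu)\xi$ and $E\mapsto\int_Ehdm$ are denoted by $h\mu\xi$ and $hm$.

\begin{lemma}\label{space}
The space $\cM_\mu$ consists of the finitely additive $m:\cF\to\Lambda$ for which
\begin{equation}\label{norm}
\|m\|_\mu^2=\sup_\cP\sum_{E\in\cP}[m(E)]_{\mu(E)}^2
\end{equation}
is finite, where $\cP$ runs over the finite measurable partitions of $\Omega$. If $m\in\cM_\mu$, $\xi\in\Lambda$ and $h$ is bounded and measurable, then $m_\xi$ is a complex measure, $h\mu\xi$ and $hm$ belong to $\cM_\mu$, and
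\begin{equation}\label{pairing}
(m,h\mu\xi)_{\cM_\mu}=\int_\Omega\bar h\,dm_\xi,\qquad \int_\Omega|h|\,d|m_\xi|\le\|m\|_\mu\|h\|_{L^2(\mu_\xi)}.
\end{equation}
\end{lemma}
\begin{proof}
The kernel sections are the measures $\chi_E\mu\xi$. Hence $h\mapsto h\mu\xi$ is an isometry from the simple functions in $L^2(\mu_\xi)$ into $\cM_\mu$, and it extends to bounded $h$ by uniform approximation. The reproducing property $m_\xi(E)=(m,\chi_E\mu\xi)_{\cM_\mu}$ gives the countable additivity of $m_\xi$ and the identity in (\ref{pairing}). The inequality follows on multiplying $h$ by a suitable unimodular function. For an additive $m$, every expression in (F1) can be rewritten over a partition, which yields (\ref{norm}). Finally,
$$
\Bigl|\sum_{E\in\cP}((hm)(E),\xi_E)\Bigr|=\Bigl|\Bigl(m,\sum_{E\in\cP}\bar h\chi_E\mu\xi_E\Bigr)_{\cM_\mu}\Bigr|\le\|m\|_\mu\sup|h|\Bigl(\sum_{E\in\cP}(\mu(E)\xi_E,\xi_E)\Bigr)^{1/2},
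$$
so $hm\in\cM_\mu$.
\end{proof}

For positive measures $\mu,\nu$, we write $\mu\preceq\nu$ if
\begin{equation}\label{measureorder}
\sup_\cP\sum_{E\in\cP}[\mu(E)\xi]_{\nu(E)}^2=(\mu(F)\xi,\xi)\mbox{ for all }F\in\cF,\ \xi\in\Lambda,
\end{equation}
where $\cP$ now runs over the finite measurable partitions of $F$.

When $\Lambda$ is separable, this relation has a pointwise form, because densities always exist as sesquilinear forms \cite{HPY}. To recall the construction, let $D$ be the linear span of an orthonormal basis $\{{\bf e}_j\}$. Let $\gamma$ be a $\sigma$-finite measure with respect to which all the $(\mu+\nu)_{{\bf e}_j}$ are absolutely continuous, for example $\sum_j2^{-j}(\mu+\nu)_{{\bf e}_j}$. The derivatives of $(\mu(\cdot){\bf e}_j,{\bf e}_k)$ with respect to $\gamma$ define a form $\Gamma_\mu(t)$ on $D$. Outside one null set it is nonnegative on the vectors with rational real and imaginary coordinates, and hence on $D$. We define $\Gamma_\nu$ in the same way. If operator-valued densities exist, these are their forms.

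\begin{prop}\label{order}
The relation $\mu\preceq\nu$ is equivalent to $\cM_\mu\preceq\cM_\nu$, and it implies $\mu\le\nu$. If $\Lambda$ is separable, it is also equivalent to $\Gamma_\mu\preceq\Gamma_\nu$ $\gamma$-a.e.
\end{prop}
\begin{proof}
By (\ref{bracket}), the sums in (\ref{norm}) increase when the partition is refined. Therefore squared norms add over measures carried by disjoint sets, and (\ref{measureorder}) says that $\|\chi_F\mu\xi\|_\nu=\|\chi_F\mu\xi\|_\mu$. This is necessary for $\cM_\mu\preceq\cM_\nu$. Conversely, suppose that it holds for all $F$ and all $\xi$ in a dense subspace of $\Lambda$. Then the two norms agree on the finite sums $\sum_j\chi_{F_j}\mu\xi_j$ with disjoint $F_j$ and with $\xi_j$ in that subspace. These sums form a dense subspace of $\cM_\mu$, so $\cM_\mu\preceq\cM_\nu$ by (F4). By (F2), this implies $\mu\le\nu$.

Let $\Lambda$ be separable. Suppose that $m:\cF\to\Lambda$ satisfies $m_\eta(E)=\int_El(t,\eta)d\gamma(t)$ for $\eta\in D$, where $l(t,\cdot)$ is conjugate linear. We claim that
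\begin{equation}\label{normdensity}
\|m\|_\nu^2=\int_\Omega\sup_{\eta\in D}\{2\Re l(t,\eta)-\Gamma_\nu(t)(\eta,\eta)\}\,d\gamma(t),
\end{equation}
both sides being possibly infinite. Enumerate the rational vectors of $D$ as $\eta_1=0,\eta_2,\ldots$, and let $q_k(t)$ be the expression in braces at $\eta_k$. By (\ref{norm}), the left side is the supremum of $\sum_{E\in\cP}\int_Eq_{k(E)}d\gamma$ over all partitions and all choices of indices. This supremum is $\lim_N\int\max_{k\le N}q_k\,d\gamma$, and monotone convergence proves the claim.

Apply (\ref{normdensity}) to $m=\chi_F\mu\xi$ with $\xi\in D$. We find that (\ref{measureorder}) holds for this $\xi$ and all $F$ if and only if the identity in (\ref{formorder}) holds at $\xi$ for $\Gamma_\mu(t),\Gamma_\nu(t)$ and almost every $t$. One null set serves all rational $\xi$. The left side of (\ref{formorder}) is the square of a seminorm in $\xi$ with values in $[0,+\infty]$. If it is finite at each ${\bf e}_j$, it is continuous on every finite-dimensional subspace of $D$. So the same null set serves all $\xi\in D$. The first paragraph completes the proof.
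\end{proof}

When $\mu\preceq\nu$, we denote by $P$ the orthogonal projection of $\cM_\nu=\cM_\mu\oplus\cM_{\nu-\mu}$ onto $\cM_\mu$. Both summands are invariant under multiplication by a bounded measurable function $h$, so
\begin{equation}\label{commute}
P(hm)=hPm,\quad m\in\cM_\nu.
\end{equation}

\subsection{Characterization of refinement}

Let $\phi:X\times\Omega\to\bC$ be such that each $\phi(x,\cdot)$ is bounded and measurable, and set
\begin{equation}\label{KG}
K(x,y):=\int_\Omega\phi(x,t)\overline{\phi(y,t)}d\mu(t),\qquad G(x,y):=\int_\Omega\phi(x,t)\overline{\phi(y,t)}d\nu(t).
\end{equation}
Define
$$
(Tm)(x):=\int_\Omega\overline{\phi(x,t)}dm(t),\qquad\cN_\mu:=\{m\in\cM_\mu:Tm=0\}.
$$
By (\ref{pairing}), $\Phi(x)\xi:=\phi(x,\cdot)\mu\xi$ satisfies $\Phi(x)^*m=(Tm)(x)$ and $\Phi(y)^*\Phi(x)=K(x,y)$. By (F3), $\cH_K=T\cM_\mu$. The useful point is that $T$ does not depend on $\mu$.

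The condition $\cN_\mu=\{0\}$ says that the features span a dense subspace of $\cM_\mu$. The denseness assumption of \cite{XZZ} implies it for every $\mu$. Indeed, if $Tm=0$ then $dm_\xi/d|m_\xi|$ is orthogonal in $L^2(|m_\xi|)$ to all the $\phi(x,\cdot)$, so $m_\xi=0$.

We call $\phi$ {\it nondegenerate} if the only complex measure $\sigma$ for which all the measures $\overline{\phi(x,\cdot)}\sigma$ vanish is $\sigma=0$. This holds as soon as one function $\phi(x,\cdot)$ has no zeros.

\begin{theorem}\label{general}
Let $\mu,\nu$ be arbitrary positive measures and let $K,G$ be given by (\ref{KG}).
\begin{description}
\item[(1)] If $\cN_{\mu+\nu}=\{0\}$, then $\cH_K\preceq\cH_G$ if and only if $\mu\preceq\nu$.
\item[(2)] If $\phi$ is nondegenerate and $\mu\le\nu$, then $\cH_K\preceq\cH_G$ if and only if $\mu\preceq\nu$ and $P\cN_\nu\subseteq\cN_\nu$.
\item[(3)] If $\phi$ is nondegenerate and $\cN_\nu\ne\{0\}$, then there is a set $E\in\cF$ such that $\mu:=\chi_E\nu$ satisfies $\mu\preceq\nu$ but $G$ is not a refinement of $K$.
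\end{description}
\end{theorem}
\begin{proof}
(1) The map $T$ is injective on $\cM_{\mu+\nu}=\cM_\mu+\cM_\nu$. By (F3), it maps $\cM_\mu$ isometrically onto $\cH_K$ and $\cM_\nu$ isometrically onto $\cH_G$. So $\cH_K\preceq\cH_G$ if and only if $\cM_\mu\preceq\cM_\nu$, and Proposition \ref{order} applies.

(2) Put $\lambda:=\nu-\mu$. By (F2), refinement is equivalent to
\begin{equation}\label{disjoint}
T\cM_\mu\cap T\cM_\lambda=\{0\}.
\end{equation}
Assume (\ref{disjoint}). If $m\in\cM_\mu\cap\cM_\lambda$, then $\chi_Em$ lies in both spaces, so $T(\chi_Em)=0$ for all $E$. Nondegeneracy gives $m=0$. Hence $\mu\preceq\nu$ by (F2) and Proposition \ref{order}. If $m\in\cN_\nu$, then $TPm=T(Pm-m)$ lies in both spaces in (\ref{disjoint}), so $Pm\in\cN_\nu$.

Conversely, assume the two conditions, and let $Tm_1=Tm_2$ with $m_1\in\cM_\mu$ and $m_2\in\cM_\lambda$. Then $m_1-m_2\in\cN_\nu$, so $m_1=P(m_1-m_2)\in\cN_\nu$. This proves (\ref{disjoint}).

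(3) Take $0\ne m\in\cN_\nu$. By nondegeneracy, $T(\chi_Em)\ne0$ for some $E$. For $\mu=\chi_E\nu$, the elements of $\cM_\mu$ and $\cM_{\nu-\mu}$ are carried by $E$ and by its complement, respectively. Thus $\mu\preceq\nu$ and $Pm=\chi_Em\notin\cN_\nu$. Now apply (2).
\end{proof}

Part (1) and Proposition \ref{order} contain Theorem 4.5 of \cite{XZZ}. Since $\cN_{\mu+\nu}=\cN_\nu$ when $\mu\le\nu$, part (3) shows that the remaining denseness hypothesis is sharp.

\section{Translation Invariant Kernels on Bounded Domains}

In this section $\Lambda=\bC^n$, $\mu,\nu$ are positive Borel measures on $\bR^d$, and
\begin{equation}\label{TI}
K(x,y):=\int_{\bR^d}e^{i(x-y)\cdot t}d\mu(t),\qquad G(x,y):=\int_{\bR^d}e^{i(x-y)\cdot t}d\nu(t).
\end{equation}
By a {\it domain} we mean a nonempty bounded set $X\subseteq\bR^d$ that is contained in the closure of its interior. The restrictions of $K,G$ to $X\times X$ are denoted by $K_X,G_X$.

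For a finite measure $m$ and a compactly supported continuous function $u$, we write
$$
\hat m(x):=\int_{\bR^d}e^{-ix\cdot t}dm(t),\qquad\check u(z):=\int_{\bR^d}e^{ix\cdot z}u(x)dx,\qquad e_v(t):=e^{-iv\cdot t}.
$$
Then $(\check um)^\wedge=u*\hat m$ and $(e_vm)^\wedge=\hat m(\cdot+v)$. The map $T$ of Section 3 is $m\mapsto\hat m|_X$.

The densities $\Gamma_\mu,\Gamma_\nu$ are now matrices. By (\ref{pairing}) and (\ref{normdensity}),
\begin{equation}\label{matrixspace}
\cM_\nu=\Bigl\{\Gamma_\nu g\,d\gamma:\ g\mbox{ is measurable and }\int(\Gamma_\nu g,g)d\gamma<+\infty\Bigr\},
\end{equation}
and the integral is the squared norm. If $\mu\preceq\nu$, the splitting $\Gamma_\nu g=\Gamma_\mu g+\Gamma_{\nu-\mu}g$ shows that
\begin{equation}\label{matrixP}
P(\Gamma_\nu g\,d\gamma)=\Gamma_\mu g\,d\gamma.
\end{equation}

\subsection{A gap theorem for matrix weights}

We call $\nu$ {\it admissible} if there are a nonincreasing function $W:[0,\infty)\to\cL_+(\bC^n)$ and constants $C,N,\kappa>0$ such that
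\begin{equation}\label{admissible}
W(|t|)dt\le d\nu(t)\quad\mbox{and}\quad\int_{|t|\ge\kappa r}(1+|t|)^{-N}d\nu(t)\le C\,W(r)\mbox{ for all }r\ge1.
\end{equation}
Every finite measure $\Gamma(|t|)dt$ with $\Gamma$ nonincreasing in the matrix order is admissible: take $W(r)=\Gamma(\max\{r,1\})$, $N=d+1$ and $\kappa=1$. This covers all scale mixtures of Gaussians with positive matrix coefficients. Every finite measure with $d\nu\ge c(1+|t|)^{-N}I\,dt$, $c>0$, is admissible with $W(r)=c(1+r)^{-N}I$, whatever its singular part. Finite sums of admissible measures are admissible.

With an admissible $\nu$ we associate the linear subspace
\begin{equation}\label{Lambda0}
\Lambda_0:=\Bigl\{\xi\in\bC^n:\int_1^\infty\frac{\log^+[\xi]_{W(r)}}{r^2}dr<+\infty\Bigr\}.
\end{equation}
We shall show that a function in $\cH_G$ that vanishes on an open set takes its values in $\Lambda_0$. For $n=d=1$, the following lemma is the classical gap theorem of Levinson and Beurling \cite{Koosis,Levinson}. What matters for us is that the infimum over directions stands inside the integral.

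\begin{lemma}\label{gap}
Let $\sigma\ne0$ be a finite $\bC^n$-valued measure on $\bR^d$ such that $\hat\sigma$ vanishes on a ball. Let $V$ be the linear span of the values of $\hat\sigma$, and put
$$
\tau_\eta(R):=|\sigma_\eta|(\{|t|\ge R\}),\qquad\tau(R):=\inf\{\tau_\eta(R):\eta\in V,\ \|\eta\|=1\}.
$$
Then $\int_1^\infty R^{-2}\log^+(1/\tau(R))\,dR<+\infty$.
\end{lemma}
\begin{proof}
After multiplying $\sigma$ by a constant and by some $e_v$, we may assume that its total variation is at most $1$ and that $\hat\sigma(x)=0$ for $|x|\le a$, where $a>0$. For a unit vector $\omega\in\bR^d$ and $\Im z>0$, define
$$
F_\omega(z):=\int_0^\infty\hat\sigma(s\omega)e^{isz}ds=\int_{\bR^d}\frac{i\,d\sigma(t)}{z-\omega\cdot t}.
$$
This function is analytic and $V$-valued, and $\|F_\omega(z)\|\le e^{-a\Im z}/\Im z$.

Fix a unit vector $\eta\in V$ and $R\ge1$, and put $\delta:=e^{-2aR}+\tau_\eta(R)$. Split $(F_\omega,\eta)=A+B$, where $A$ and $B$ are the contributions of $|t|<R$ and $|t|\ge R$ to the second integral. For $\Im z\ge1$ we have $|B(z)|\le\tau_\eta(R)\le1$. The function $A$ is analytic and bounded by $1$ on the rectangle $2R\le\Re z\le5R$, $|\Im z|\le2R$, and $|A|\le\delta$ on its upper side. On the set $3R\le\Re z\le4R$, $|\Im z|\le R$, the harmonic measure of that side is at least some $\theta\in(0,1)$, which by scaling is an absolute constant. The two-constants theorem gives $|A|\le\delta^\theta$ there. Consequently,
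\begin{equation}\label{small}
|(F_\omega(u+i),\eta)|\le2\bigl(e^{-2aR}+\tau_\eta(R)\bigr)^\theta,\quad3R\le u\le4R.
\end{equation}

The vectors $F_\omega(u+i)$, with $|\omega|=1$ and $u\in\bR$, span $V$. Indeed, by uniqueness of the Fourier transform, a vector orthogonal to all of them is orthogonal to every $\hat\sigma(s\omega)$. Choose a basis $F_{\omega_j}(u_j+i)$, $1\le j\le q$, of $V$, and set
$$
\Delta(z):=\det\bigl[F_{\omega_1}(u_1+i+z),\ldots,F_{\omega_q}(u_q+i+z)\bigr],
$$
with coordinates taken in an orthonormal basis of $V$. The function $\Delta$ is bounded and analytic for $\Im z>-1/2$, and $\Delta(0)\ne0$. By Jensen's inequality for the half-plane,
\begin{equation}\label{logDelta}
\int_\bR\frac{\log|\Delta(u)|}{1+u^2}du>-\infty.
\end{equation}

The modulus $|\Delta|$ does not depend on the orthonormal basis, so we may take any unit vector $\eta\in V$ as the first basis vector. For real $z$ the columns have norm at most $1$, and hence so do the cofactors. Let $R\ge\max\{1,2|u_1|,\ldots,2|u_q|\}$. Expanding along the first row, using (\ref{small}), and then taking the infimum over $\eta$, we obtain
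$$
|\Delta(7R/2)|\le2q\bigl(e^{-2aR}+\tau(R)\bigr)^\theta\le4q\,e^{-\theta\ell(R)},\qquad\ell(R):=\min\Bigl\{2aR,\log\frac1{\tau(R)}\Bigr\}.
$$
By (\ref{logDelta}), $\int_1^\infty\ell(R)R^{-2}dR<+\infty$. Since $\ell$ is nonnegative and nondecreasing,
$$
\frac{\ell(R)}R\le\int_R^\infty\frac{\ell(s)}{s^2}ds\to0\quad\mbox{as }R\to\infty.
$$
Therefore $\ell(R)=\log(1/\tau(R))$ for all large $R$. As $\tau$ is nonincreasing, the lemma follows.
\end{proof}

\begin{theorem}\label{levinson}
Let $\nu$ be admissible.
\begin{description}
\item[(1)] For each $\varepsilon>0$ there is a smooth function $\psi_\varepsilon\ge0$, supported in $\{|x|\le\varepsilon\}$ and of integral $1$, such that $\check\psi_\varepsilon(t)\xi\,dt\in\cM_\nu$ for all $\xi\in\Lambda_0$.
\item[(2)] If $m\in\cM_\nu$ and $\hat m$ vanishes on a nonempty open set, then $\hat m$ and $m$ take their values in $\Lambda_0$.
\end{description}
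In particular, $\Lambda_0$ does not depend on the choice of $W$.
\end{theorem}
\begin{proof}
(1) We use the classical construction by infinite convolution. Let $p(r)$ be the sum of $\log^+[\xi]_{W(r)}$ over a basis of $\Lambda_0$. It is finite and nondecreasing, and $\int_1^\infty p(r)r^{-2}dr<+\infty$. Put
$$
a_k:=e\,2^{-k},\qquad n_k:=k^2+\lceil p(\sqrt d\,2^{k+1})\rceil.
$$
Then $\sum n_ka_k<+\infty$. Choose $k_0$ with $\sqrt d\sum_{k\ge k_0}n_ka_k\le\varepsilon$. The function
$$
\check\psi_\varepsilon(t):=\prod_{l=1}^d\prod_{k\ge k_0}\Bigl(\frac{\sin a_kt_l}{a_kt_l}\Bigr)^{n_k}
$$
is the characteristic function of a probability measure supported in $\{|x|\le\varepsilon\}$. If $2^k\le\max_l|t_l|<2^{k+1}$ and $k\ge k_0$, then
$$
|\check\psi_\varepsilon(t)|e^{p(|t|)}\le e^{-n_k+p(|t|)}\le e^{-k^2}.
$$
So the probability measure has a smooth density $\psi_\varepsilon$, and $\int|\check\psi_\varepsilon(t)|^2[\xi]_{W(|t|)}^2dt<+\infty$ for $\xi\in\Lambda_0$. By (\ref{normdensity}), $\check\psi_\varepsilon\xi\,dt$ belongs to $\cM_{W(|t|)dt}$, which is contained in $\cM_\nu$ by (F2).

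(2) Let $h$ be smooth with support in a small ball about the origin, and put $\sigma:=\check hm$. Then $\hat\sigma=h*\hat m$ vanishes on a ball. As $h$ runs through an approximate identity, $\hat\sigma$ tends to $\hat m$ pointwise. Also, by uniqueness of the Fourier transform, the values of a measure and those of its transform have the same linear span. It thus suffices to show, for $\sigma\ne0$, that the space $V$ of Lemma \ref{gap} lies in $\Lambda_0$.

Since $\check h$ decreases rapidly, (\ref{pairing}) and (\ref{admissible}) give a constant $C'$ such that
$$
\tau_\eta(\kappa r)\le C'(W(r)\eta,\eta)^{1/2},\quad\eta\in\bC^n,\ r\ge1.
$$
If $\eta'$ is the orthogonal projection of $\eta$ onto $V$, then $\sigma_\eta=\sigma_{\eta'}$. For a unit vector $\xi\in V$ we therefore have
$$
|(\xi,\eta)|\le\|\eta'\|\le\frac{\tau_\eta(\kappa r)}{\tau(\kappa r)}\le\frac{C'}{\tau(\kappa r)}(W(r)\eta,\eta)^{1/2}.
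$$
Hence $[\xi]_{W(r)}\le C'/\tau(\kappa r)$, and $\xi\in\Lambda_0$ by Lemma \ref{gap}.
\end{proof}

\subsection{Characterization of refinement on a domain}

A matrix-valued entire function $Q$ on $\bC^d$ is of {\it zero exponential type} if for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with $\|Q(z)\|\le C_\varepsilon e^{\varepsilon|z|}$. It is known from the theory of hyperfunctions that such Fourier multipliers act locally. We give a direct proof of the case we need.

\begin{lemma}\label{local}
Let $Q$ be entire of zero exponential type, and let $m$ be a finite vector-valued measure such that $Qm$ is also finite. If $\hat m$ vanishes on an open set, then so does $(Qm)^\wedge$.
\end{lemma}
\begin{proof}
By translation, it suffices to show that $(Qm)^\wedge(0)=0$ when $\hat m(x)=0$ for $|x|<a$. For $s>0$, put
$$
q_s(x):=(2\pi)^{-d}\int_{\bR^d}Q(t)e^{-s|t|^2}e^{ix\cdot t}dt.
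$$
Shift the contour from $t$ to $t+ix/(2s)$ and use $\varepsilon|t|\le s|t|^2/2+\varepsilon^2/(2s)$. This gives
$$
\|q_s(x)\|\le C'_\varepsilon s^{-d/2}\exp\Bigl(\frac{-|x|^2+2\varepsilon|x|+2\varepsilon^2}{4s}\Bigr).
$$
For $\varepsilon=a/8$ and $|x|\ge a$, the right side is at most $C'_\varepsilon s^{-d/2}e^{-|x|^2/(8s)}$. By Fourier inversion and Fubini's theorem,
$$
\int_{\bR^d}e^{-s|t|^2}Q(t)dm(t)=\int_{|x|\ge a}q_s(x)\hat m(x)dx.
$$
As $s\to0$, the left side tends to $(Qm)^\wedge(0)$. The right side tends to $0$ because $\hat m$ is bounded.
\end{proof}

The main theorem of the paper can now be proved.

\begin{theorem}\label{main}
Let $K,G$ be given by (\ref{TI}), where $\nu$ is admissible and $\mu$ is any positive measure. Let $\Lambda_0$ be defined by (\ref{Lambda0}). The following statements are equivalent.
\begin{description}
\item[(a)] $\cH_{K_X}\preceq\cH_{G_X}$ for every domain $X$.
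\item[(b)] $\mu\le\nu$, and $\cH_{K_X}\preceq\cH_{G_X}$ for some domain $X$.
\item[(c)] $\Gamma_\mu\preceq\Gamma_\nu$ $\gamma$-a.e., and there is an entire function $Q:\bC^d\to\cL(\Lambda_0)$ of zero exponential type such that for $\gamma$-almost every $t$,
\begin{equation}\label{quotient}
\Gamma_\mu(t)\eta=Q(t)\Gamma_\nu(t)\eta\quad\mbox{whenever }\Gamma_\nu(t)\eta\in\Lambda_0.
\end{equation}
\end{description}
In this case $Q^2=Q$.
\end{theorem}
\begin{proof}
We begin with an observation. If $\mu\preceq\nu$, then (\ref{quotient}) is equivalent to
\begin{equation}\label{PQ}
Pm=Qm\quad\mbox{for all $\Lambda_0$-valued }m\in\cM_\nu.
\end{equation}
Indeed, (\ref{quotient}) implies (\ref{PQ}) by (\ref{matrixspace}) and (\ref{matrixP}). For the converse, let $\Pi(t)$ be the orthogonal projection onto $\{\eta:\Gamma_\nu(t)\eta\in\Lambda_0\}$, which is measurable in $t$, and apply (\ref{PQ}) to $\Gamma_\nu\Pi{\bf e}_j\,d\gamma$ for $1\le j\le n$.

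(c)$\Rightarrow$(a). By Proposition \ref{order}, $\mu\preceq\nu$. Let $m\in\cM_\nu$ with $\hat m=0$ on a domain $X$. By Theorem \ref{levinson}, $m$ is $\Lambda_0$-valued, so $Qm=Pm$ is a finite measure. By Lemma \ref{local}, $(Pm)^\wedge$ vanishes on the interior of $X$, and by continuity on $X$. Theorem \ref{general} (2) gives the refinement.

(a)$\Rightarrow$(b). By (F2), $G-K$ is a kernel on every ball, and so on $\bR^d$. Bochner's theorem and uniqueness of the Fourier transform give $\nu_\xi-\mu_\xi\ge0$ for all $\xi$.

(b)$\Rightarrow$(c). By Theorem \ref{general} (2), $\mu\preceq\nu$, and so $\Gamma_\mu\preceq\Gamma_\nu$ $\gamma$-a.e. The same theorem, together with (\ref{commute}) for $h=e_v$, shows for all $m\in\cM_\nu$ and $v\in\bR^d$ that
\begin{equation}\label{translates}
\hat m=0\mbox{ on }X+v\quad\Longrightarrow\quad(Pm)^\wedge=0\mbox{ on }X+v.
\end{equation}
We construct $Q$ in four steps.

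{\it Step 1: a compactly supported convolution kernel.} Let $\psi_\varepsilon$ be as in Theorem \ref{levinson}. For $\xi\in\Lambda_0$, the measure $b_\varepsilon^\xi:=(2\pi)^{-d}\check\psi_\varepsilon\xi\,dt$ lies in $\cM_\nu$ and has transform $\psi_\varepsilon\xi$. Define a continuous operator-valued function by
$$
U_\varepsilon(x)\xi:=(Pb_\varepsilon^\xi)^\wedge(x),\quad\xi\in\Lambda_0.
$$
Let $|y|>\varepsilon$ and $\omega:=y/|y|$. As $X$ is bounded, there is $x_0\in X$ with $\omega\cdot x_0<\inf_{x\in X}\omega\cdot x+|y|-\varepsilon$. The translate $X+y-x_0$ contains $y$ and lies in the half-space $\omega\cdot x>\varepsilon$, where $\psi_\varepsilon=0$. By (\ref{translates}), $U_\varepsilon(y)=0$. Thus $U_\varepsilon$ is supported in $\{|x|\le\varepsilon\}$. By Theorem \ref{levinson} (2), its values belong to $\cL(\Lambda_0)$.

{\it Step 2: an identity for $P$.} We claim that
\begin{equation}\label{convolution}
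\check\psi_\varepsilon Pm=\check U_\varepsilon m\quad\mbox{for all $\Lambda_0$-valued }m\in\cM_\nu.
\end{equation}
Fix $y\in\bR^d$ and a translate $X+v$ containing it. Choose a continuous compactly supported $f:\bR^d\to\Lambda_0$ that equals $\hat m$ at all points within distance $\varepsilon$ of $X+v$. Write $f=\sum_jf_j\xi_j$ in a basis of $\Lambda_0$, and put $m':=\sum_j\check f_jb_\varepsilon^{\xi_j}\in\cM_\nu$. The transform of $m'$ is $\psi_\varepsilon*f$, and by (\ref{commute}) that of $Pm'$ is $U_\varepsilon*f$. The transforms of $m'$ and $\check\psi_\varepsilon m$ agree on $X+v$. So (\ref{commute}), (\ref{translates}) and Step 1 give
$$
(\check\psi_\varepsilon Pm)^\wedge(y)=(U_\varepsilon*f)(y)=(U_\varepsilon*\hat m)(y)=(\check U_\varepsilon m)^\wedge(y).
$$
Since $y$ is arbitrary, (\ref{convolution}) follows.

{\it Step 3: definition of $Q$.} Let $\varepsilon,\delta>0$. By (\ref{convolution}), the entire function $\check\psi_\delta\check U_\varepsilon-\check\psi_\varepsilon\check U_\delta$ annihilates each measure $b_1^\xi$. It therefore vanishes on a real neighborhood of the origin, and hence on $\bC^d$. Since $\check\psi_\varepsilon\to1$ locally uniformly on $\bC^d$ as $\varepsilon\to0$, the quotients $\check U_\varepsilon/\check\psi_\varepsilon$ fit together to an entire function $Q$ with $\check U_\varepsilon=\check\psi_\varepsilon Q$ for all $\varepsilon$. On any bounded set we may divide (\ref{convolution}) by $\check\psi_\varepsilon$ when $\varepsilon$ is small. This proves (\ref{PQ}).

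{\it Step 4: growth of $Q$.} By the supports of $\psi_\varepsilon$ and $U_\varepsilon$, we have $|\check\psi_\varepsilon(z)|\le e^{\varepsilon|z|}$ and $\|\check U_\varepsilon(z)\|\le C_\varepsilon e^{\varepsilon|z|}$ with $C_\varepsilon\ge1$. Fix $z\in\bC^d$ and take means over the circle $|\zeta|=2$ in $\bC$. As $\check\psi_\varepsilon(0)=1$, the mean of $\log|\check\psi_\varepsilon(\zeta z)|$ is nonnegative. The mean of its negative part is therefore at most $2\varepsilon|z|$. It follows that the subharmonic function $\log^+\|Q(\zeta z)\|$ has mean at most $\log C_\varepsilon+4\varepsilon|z|$. The Poisson kernel of this circle at $\zeta=1$ is at most $3$, so
$$
\log^+\|Q(z)\|\le3\log C_\varepsilon+12\varepsilon|z|.
$$
Hence $Q$ is of zero exponential type, and (c) holds.

Finally, applying (\ref{PQ}) twice gives $Q^2b_1^\xi=P^2b_1^\xi=Pb_1^\xi=Qb_1^\xi$ for $\xi\in\Lambda_0$. As in Step 3, $Q^2=Q$.
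\end{proof}

\subsection{Measures that are not comparable}

The inequality $\mu\le\nu$ in (b) says that $G$ is obtained from $K$ by adding a kernel on $\bR^d$. Some such condition is needed, because $G_X$ need not determine $\nu$; see Section \ref{sharp}. We now treat three situations in which refinement on a single domain can be decided without it.

\begin{prop}\label{nodomination}
Let $\nu$ be admissible, $\mu$ any positive measure, and $X$ a domain.
\begin{description}
\item[(1)] If $\Lambda_0=\{0\}$, then $\cH_{K_X}\preceq\cH_{G_X}$ if and only if $\Gamma_\mu\preceq\Gamma_\nu$ $\gamma$-a.e.
\item[(2)] Suppose that $\Lambda_0=\bC^n$ and that the Lebesgue density of the absolutely continuous part of $\mu$ is invertible on a set of positive measure. Then $\cH_{K_X}\preceq\cH_{G_X}$ if and only if $K_X=G_X$.
\end{description}
\end{prop}
\begin{proof}
Sufficiency follows from Theorem \ref{main} in (1) and is trivial in (2). Assume that $\cH_{K_X}\preceq\cH_{G_X}$.

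(1) For each $m\in\cM_\mu$ there is $Jm\in\cM_\nu$ whose transform equals $\hat m$ on $X$. It is unique by Theorem \ref{levinson}. For small $v$, the transforms of $J(e_vm)$ and $e_vJm$ agree on a ball, so $J(e_vm)=e_vJm$ by the same theorem. By iteration this holds for all $v\in\bR^d$. Evaluating the transforms at a point of $X$ gives $(Jm)^\wedge=\hat m$ everywhere, that is, $Jm=m$. Thus $\cM_\mu\subseteq\cM_\nu$ and $\cN_{\mu+\nu}=\cN_\nu=\{0\}$. Now apply Theorem \ref{general} (1).

(2) Let $S(t)\xi$ be the function $y\mapsto e^{-iy\cdot t}\xi$ on $X$. If the ball $B$ contains the $\varepsilon$-neighborhood of $X$, then
$$
\check\psi_\varepsilon(t)S(t)\xi=\int_Be^{-ix\cdot t}\,\psi_\varepsilon(\cdot-x)\xi|_X\,dx.
$$
By Theorem \ref{levinson} and (\ref{matrixspace}), the integrand is continuous in $x$ with values in $\cH_{G_X}$. Since $\check\psi_\varepsilon\to1$ locally uniformly, $S$ is a real-analytic function whose values are operators from $\bC^n$ to $\cH_{G_X}$.

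Let $f\in\cH_{G_X}$ be orthogonal to $\cH_{K_X}$, and put $F(t):=S(t)^*f$. For a compactly supported finite measure $m=h\,d\gamma$ we have $\hat m|_X=\int S(t)h(t)d\gamma(t)$, and hence
$$
(\hat m|_X,f)_{\cH_{G_X}}=\int(h,F)d\gamma.
$$
Taking $h=\chi_E\Gamma_\mu F$ with $E$ bounded shows that $(\Gamma_\mu F,F)=0$ $\gamma$-a.e. So the real-analytic function $F$ vanishes on a set of positive Lebesgue measure, and thus identically. Compactly supported measures are dense in $\cM_\nu$, whence $f=0$. The two spaces coincide, and so do their kernels.
\end{proof}

For scalar-valued kernels on an interval, admissibility is not needed either. We use Krein's extension theorem \cite{Krein}: every continuous scalar-valued kernel of the form $k(x-y)$ on a bounded interval is represented there as in (\ref{TI}) by a finite nonnegative measure. The estimate (\ref{evaluation}) below comes from the classical argument for Krein's alternative \cite{DM}.

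\begin{theorem}\label{interval}
Let $n=d=1$ and $X=[-a,a]$ with $a>0$. Let $\mu,\nu$ be arbitrary finite nonnegative measures such that $K_X\ne0$ and $K_X\ne G_X$. Then $\cH_{K_X}\preceq\cH_{G_X}$ if and only if $\mu=\chi_E\rho$ for a Borel set $E$ and a finite nonnegative measure $\rho$ such that $\rho$ represents $G_X$ and $\cE:={\rm span}\{e^{ixt}:x\in X\}$ is dense in $L^2(\rho)$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{general} (1) applied to $\mu,\rho$. For necessity, (F2) and Krein's theorem give a measure $\lambda\ne0$ that represents $G_X-K_X$. Put $\rho:=\mu+\lambda$. By Theorem \ref{general} (2) and Proposition \ref{order}, $\mu=\chi_E\rho$ for some $E$, and $\cN_\rho=\cN_\mu+\cN_\lambda$. We must show that $\cN_\rho=\{0\}$. As $\mu$ and $\lambda$ play symmetric roles in (\ref{disjoint}), it suffices to show that $\cN_\mu=\{0\}$.

Suppose that $m\in\cN_\mu$ and $\|m\|_\mu=1$. Since $X=-X$, also $\bar m\in\cN_\mu$. Replacing $m$ by $\bar m$ if necessary, we may assume that $c(z):=\int(t-z)^{-1}dm(t)$ is not identically zero in the upper half-plane. The identity
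$$
\frac{e^{ixt}-e^{ixz}}{t-z}=i\int_0^xe^{ist}e^{i(x-s)z}ds
$$
shows that $p(z)c(z)=\int p(t)(t-z)^{-1}dm(t)$ for $p\in\cE$. The space $\cE$ is closed under conjugation on $\bR$. Hence, if $\|p\|_{L^2(\mu)}\le1$,
$$
\max\{|p(z)|,|p(\bar z)|\}\le\frac1{|c(z)|\Im z},\quad\Im z>0.
$$
A Cauchy transform of a finite measure is a quotient of bounded analytic functions in the half-plane. So the logarithm of the right side is area integrable over bounded subsets of the half-plane. The sub-mean value inequality for $\log|p|$ on discs of radius $1$ now gives, for each bounded interval $I$,
\begin{equation}\label{evaluation}
\sup_I|p|\le C_I\|p\|_{L^2(\mu)},\quad p\in\cE.
\end{equation}
Choose $I$ with $\lambda(I)>0$. By (\ref{evaluation}), there is $h\in L^2(\mu)$ with $\int_Ip\,d\lambda=\int ph\,d\mu$ for all $p\in\cE$. The transforms of $\chi_I\lambda$ and $h\mu$ then agree on $X$ and are nonzero at the origin. This contradicts (\ref{disjoint}).
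\end{proof}

\section{Examples}

\subsection{Translation invariant kernels on the whole space}

For any Hilbert space $\Lambda$, the weakly continuous translation invariant kernels on $\bR^d$ are exactly those of the form (\ref{TI}) with a positive measure in the sense of Section 3. This follows from Bochner's theorem by polarization; see also \cite{CDTU}. Since the Fourier transform is injective, Theorem \ref{general} (1) applies to all of them.

\begin{coro}
Two weakly continuous translation invariant $\cL(\Lambda)$-valued kernels $K,G$ on $\bR^d$ satisfy $\cH_K\preceq\cH_G$ if and only if their measures satisfy $\mu\preceq\nu$.
\end{coro}

For example, let $\Lambda=L^2[0,1]$ and let $\nu(E)$ be multiplication by $\chi_E$. The kernel $G$ is norm-continuous, but $\nu$ has infinite variation, so it lies outside the scope of \cite{XZZ}.

\subsection{Kernels of finite smoothness}

For kernels of Mat\'ern or Wendland type, the characterization becomes algebraic.

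\begin{coro}\label{sobolev}
Let $d\nu=\Gamma(t)dt$ with $c(1+|t|)^{-N}I\le\Gamma(t)\le CI$, where $c>0$. Let $\mu\le\nu$ and let $X$ be a domain. The following are equivalent:
\begin{description}
\item[(1)] $\cH_{K_X}\preceq\cH_{G_X}$;
\item[(2)] $d\mu=Q\Gamma dt$ for a polynomial matrix $Q$ with $Q^2=Q$;
\item[(3)] there is a polynomial matrix $M$ with polynomial inverse such that
$$
d\mu=M\,\diag(A_1,0)\,M^*dt,\qquad d\nu=M\,\diag(A_1,A_2)\,M^*dt
$$
for positive matrix functions $A_1,A_2$, one of which may have size zero.
\end{description}
If the condition number of $\Gamma(t)$ is bounded, then $Q$ is constant.
\end{coro}
\begin{proof}
Here $\Lambda_0=\bC^n$, and we take Lebesgue measure as $\gamma$. Assume (1). The function $Q=\Gamma_\mu\Gamma^{-1}$ of Theorem \ref{main} satisfies $\|Q(t)\|\le\|\Gamma(t)\|\,\|\Gamma(t)^{-1}\|$ almost everywhere. By the Phragm\'en-Lindel\"of principle, an entire function of one variable that has zero exponential type and is $O(|t|^N)$ on $\bR$ is a polynomial of degree at most $N$. Applying this on each real line through the origin proves (2) and the last assertion.

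If (2) holds, then $\Gamma_\mu=Q\Gamma=\Gamma Q^*$, and
$$
[\Gamma_\mu\xi]_\Gamma^2=(\Gamma Q^*\xi,Q^*\xi)=(Q^2\Gamma\xi,\xi)=(\Gamma_\mu\xi,\xi).
$$
So (1) follows from Theorem \ref{main}.

By the Quillen-Suslin theorem \cite{Quillen,Suslin}, finitely generated projective modules over $\bC[t_1,\ldots,t_d]$ are free. Apply this to the range and null space of the idempotent $Q$ in (2) to get $Q=M\,\diag(I,0)\,M^{-1}$. Both $B:=M^{-1}\Gamma(M^*)^{-1}$ and $\diag(I,0)B=M^{-1}\Gamma_\mu(M^*)^{-1}$ are hermitian. So $B$ is block diagonal, which is (3). The same formula for $Q$ shows that (3) implies (2).
\end{proof}

Nonconstant $Q$ do occur. Let $\varrho(t):=(1,it_1,\ldots,it_d)^T$ and $w(t):=(1+|t|^2)^{-s}$ with $s>1+d/2$. The density $\Gamma_\mu=w\varrho\varrho^*$ defines a kernel for learning a function together with its gradient. On every domain it is refined by the kernel with density $\Gamma_\mu+w\,\diag(0,I_d)$, and here $Q=\varrho\,{\bf e}_1^T$.

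\subsection{Radial and curl-free kernels}

Let $w>0$ be nonincreasing, with $w(|t|)$ integrable on $\bR^d$. For $d\nu=w(|t|)I\,dt$, the space $\Lambda_0$ is $\{0\}$ if
\begin{equation}\label{quasi}
\int_1^\infty\frac{\log w(r)}{r^2}dr=-\infty,
\end{equation}
and is $\bC^n$ otherwise. Gaussian and inverse multiquadric kernels satisfy (\ref{quasi}), and Mat\'ern kernels do not. Proposition \ref{nodomination} gives the following dichotomy.

\begin{coro}
Let $n=1$, let $X$ be a domain, and let $\mu$ be any finite nonnegative measure that is not singular with respect to Lebesgue measure. If (\ref{quasi}) holds, then $\cH_{K_X}\preceq\cH_{G_X}$ if and only if $\mu=\chi_E\nu$ for some Borel set $E$. If (\ref{quasi}) fails, then $\cH_{K_X}\preceq\cH_{G_X}$ if and only if $K_X=G_X$.
\end{coro}

Next let $n=d\ge2$ and $d\mu=w(|t|)|t|^{-2}tt^Tdt$. Then $K$ and $G-K$ are the curl-free and divergence-free parts of $G$, and their RKHS on $\bR^d$ are orthogonal in $\cH_G$; compare \cite{SDL}. The matrix $|t|^{-2}tt^T$ has no continuous extension to the origin. By Theorem \ref{main}, this orthogonal decomposition survives restriction to a domain if and only if (\ref{quasi}) holds.

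\subsection{Tasks of different smoothness}

Let $d=1$ and $d\nu=\diag\bigl((1+t^2)^{-1},e^{-t^2}\bigr)dt$, so that $\Lambda_0=\bC{\bf e}_1$. On $\bR$, the kernel $G$ refines every kernel with Lebesgue density $\Gamma_\nu^{1/2}\Pi\Gamma_\nu^{1/2}$, where $\Pi$ is a measurable field of orthogonal projections. On a domain, the idempotent $Q$ is the constant $0$ or $1$, and (\ref{quotient}) forces $\Gamma_\mu$ to be diagonal. The measures $\mu\le\nu$ that give a refinement there are exactly
$$
d\mu=\diag\bigl(\alpha(1+t^2)^{-1},\ \chi_E(t)e^{-t^2}\bigr)dt,\qquad\alpha\in\{0,1\},\ E\mbox{ a Borel set}.
$$

\subsection{The hypotheses of Theorem \ref{main}}\label{sharp}

The inequality $\mu\le\nu$ cannot be omitted from (b). The kernel $G(x,y)=e^{-|x-y|}$ has an admissible measure. On $X=[-a,a]$, its RKHS has the well-known norm
$$
\|f\|^2=\frac12\int_{-a}^a(|f|^2+|f'|^2)dx+\frac12\bigl(|f(-a)|^2+|f(a)|^2\bigr).
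$$
The subspace of constants thus has the kernel $K=1/(1+a)$, which is refined by $G_X$. Its measure is a point mass, so (c) fails.

Admissibility cannot be omitted either. Let $\nu:=\sum_{k\in\bZ}(1+k^2)^{-1}\delta_k$ and let $\mu$ be its restriction to the even integers. By Theorem \ref{general} (1), $G$ refines $K$ on $[-\pi,\pi]$. It does not on $[-1,1]$. Indeed, a smooth function with compact support in $(-1,1)$ has both a smooth $\pi$-periodic and a smooth $\pi$-antiperiodic extension, so it belongs to both spaces in (\ref{disjoint}).

\section{Conclusion}

The characterization of refinement by operator-valued measures needs neither bounded variation nor the Radon-Nikodym property. For nondegenerate features, it holds for all measures below a given one exactly when the features are dense. For matrix-valued translation invariant kernels with an admissible measure, the failure of denseness on a bounded domain is measured by the subspace $\Lambda_0$. On this subspace the projection onto the smaller RKHS must be a Fourier multiplier that is entire of zero exponential type.

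Our results on bounded domains do not cover infinite-dimensional output spaces. Apart from Proposition \ref{nodomination} and Theorem \ref{interval}, they also leave open an explicit description of refinement on a single domain when the measures are not comparable or when $\nu$ is not admissible.

\begin{thebibliography}{99}
\small

\bibitem{Aronszajn} N. Aronszajn, Theory of reproducing kernels, {\it Trans. Amer. Math. Soc.} {\bf 68} (1950), 337--404.

\bibitem{Arveson} W. B. Arveson, Subalgebras of $C^*$-algebras, {\it Acta Math.} {\bf 123} (1969), 141--224.

\bibitem{BMN} J. Bal, R. T. W. Martin and F. Naderi, A reproducing kernel approach to Lebesgue decomposition, arXiv:2312.01961.

\bibitem{CDTU} C. Carmeli, E. De Vito, A. Toigo and V. Umanit\`a, Vector valued reproducing kernel Hilbert spaces and universality, {\it Anal. Appl.} {\bf 8} (2010), 19--61.

\bibitem{DM} H. Dym and H. P. McKean, {\it Gaussian Processes, Function Theory, and the Inverse Spectral Problem}, Academic Press, New York, 1976.

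\bibitem{Guella} J. C. Guella, Operator valued positive definite kernels and differentiable universality, arXiv:2003.11199.

\bibitem{HPY} T. Hyt\"onen, J.-P. Pellonp\"a\"a and K. Ylinen, Positive sesquilinear form measures and generalized eigenvalue expansions, {\it J. Math. Anal. Appl.} {\bf 336} (2007), 1287--1304.

\bibitem{JT} P. E. T. Jorgensen and J. Tian, Operator-valued kernels, machine learning, and dynamical systems, arXiv:2405.09315.

\bibitem{Koosis} P. Koosis, {\it The Logarithmic Integral I}, Cambridge University Press, Cambridge, 1988.

\bibitem{Krein} M. G. Krein, Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues, {\it C. R. (Doklady) Acad. Sci. URSS} {\bf 26} (1940), 17--22.

\bibitem{Levinson} N. Levinson, {\it Gap and Density Theorems}, AMS Colloquium Publications {\bf 26}, 1940.

\bibitem{LM} N. Levinson and H. P. McKean, Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise, {\it Acta Math.} {\bf 112} (1964), 99--143.

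\bibitem{MP} C. A. Micchelli and M. Pontil, On learning vector-valued functions, {\it Neural Comput.} {\bf 17} (2005), 177--204.

\bibitem{MitP} M. Mitkovski and A. Poltoratski, Determinacy for measures, arXiv:1406.0025.

\bibitem{Pedrick} G. B. Pedrick, Theory of reproducing kernels for Hilbert spaces of vector valued functions, Technical Report 19, University of Kansas, 1957.

\bibitem{Poltoratski} A. Poltoratski, A problem on completeness of exponentials, {\it Ann. of Math.} {\bf 178} (2013), 983--1016.

\bibitem{Quillen} D. Quillen, Projective modules over polynomial rings, {\it Invent. Math.} {\bf 36} (1976), 167--171.

\bibitem{Salehi} H. Salehi, The Hellinger square-integrability of matrix-valued measures with respect to a non-negative hermitian measure, {\it Ark. Mat.} {\bf 7} (1968), 299--303.

\bibitem{SDL} Z. Sun, L. Dong and L. Ling, Error estimates for vector field interpolation based on generalized matrix-valued kernels, arXiv:2608.04313.

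\bibitem{Suslin} A. A. Suslin, Projective modules over polynomial rings are free, {\it Dokl. Akad. Nauk SSSR} {\bf 229} (1976), 1063--1066.

\bibitem{WSH} D. Wittwar, G. Santin and B. Haasdonk, Interpolation with uncoupled separable matrix-valued kernels, arXiv:1807.09111.

\bibitem{XZ} Y. Xu and H. Zhang, Refinement of reproducing kernels, {\it J. Mach. Learn. Res.} {\bf 10} (2009), 107--140.

\bibitem{XZZ} Y. Xu, H. Zhang and Q. Zhang, Refinement of operator-valued reproducing kernels, arXiv:1102.1324; {\it J. Mach. Learn. Res.} {\bf 13} (2012), 91--136. Numbering refers to the arXiv version.

\bibitem{ZZ} H. Zhang and L. Zhao, On the inclusion relation of reproducing kernel Hilbert spaces, arXiv:1106.4075.

\end{thebibliography}

\end{document}
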